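# The Price of a Stable Hessian in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the small parameter of the matrix Lee–Sidford barrier cannot be combined with the spectral stability of the logarithmic barrier. Call a barrier $(\delta,\kappa)$-stable if its Hessian grows by a factor of at most $\kappa$ when the slack matrix changes by a spectral factor $1\pm\delta$. For $2\le m\le n\le m^{j+1}$, we construct a bounded spectrahedron with at most $m$ variables and order at most $n$ on which every $(\delta,\kappa)$-stable self-concordant barrier has parameter at least $\frac n2(\delta^2/(4j\kappa))^j$. For constant $\delta,\kappa,j$, this is the parameter of the logarithmic barrier up to a constant factor. At $n=m^2$, parameter $\widetilde O(m)$ forces $\kappa=\widetilde\Omega(1+\delta^2m)$, and we show that the matrix Lee–Sidford barrier attains this bound for all $\delta\le1/2$. For $\delta=1/2$, $\kappa\ge4$ and $n=m^{O(1)}$, we determine the best worst-case parameter on bounded spectrahedra to within a factor $\widetilde O(m)$. Linear programs behave differently: polytopes with $m^{j+1}$ inequalities have $(1/2,O_j(1))$-stable barriers with parameter $O_j(m^{2\sqrt{j+1}})$.

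## 1 Introduction

A semidefinite program (SDP) is specified by symmetric matrices $A_1,\dots,A_m,C\in\mathbb S^n$ and a vector $b\in\mathbb R^m$. We work with its dual form,
$$\min_{y\in\mathbb R^m}\ b^\top y\quad\text{subject to}\quad S(y):=\sum_{i=1}^my_iA_i-C\succeq0 .$$
We call $S$ a pencil of order $n$, and $\Omega:=\{y:S(y)\succ0\}$ its spectrahedron. Given a $\nu$-self-concordant barrier for $\Omega$, an interior-point method reaches high accuracy in $\widetilde O(\sqrt\nu)$ iterations [NN94]. Recent solvers speed up this method in two ways.

The first way makes iterations cheaper. The Hessian of the logarithmic barrier $-\log\det S(y)$ is determined, up to a constant factor, by a constant-factor spectral approximation of the slack. Jiang, Kathuria, Lee, Padmanabhan, and Song [JKL+20] use this property to update the Hessian lazily. Approximate slacks also drive the robust framework of [HJS+22] and the $n^{13/4+o(1)}$-time solver of [SZ26b] for $m=\Theta(n)$. The logarithmic barrier, however, has $\nu=n$.

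The second way lowers the parameter. The hybrid volumetric barrier has $\nu=O(\sqrt{mn})$ for $m\le n$ [NN94, Ans00]. Song and Zhang [SZ26a] recently extended the Lee–Sidford barrier [LS19] to SDPs and obtained $\nu=O(m\log^2(2mn))$. Their solver forms the exact slack at every query and estimates a new preconditioner in every phase.

For linear programs, the two approaches are at least partly compatible. The hybrid barrier of Vaidya and Atkinson [VA93] has parameter $O(\sqrt{mn})$, and its Hessian tolerates constant-factor errors in the slacks. Gatmiry, Kelner, and Vempala [GKV24] prove a related $\ell_\infty$ self-concordance property for Lewis weights with exponent below four. This suggests a natural way to improve on [SZ26a]:

> *Is there a barrier for semidefinite programs whose parameter is nearly linear in $m$, or even just $o(n)$, and whose Hessian is determined up to a constant factor by a constant-factor approximation of the slack?*

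We show that the answer is no, and we quantify the tradeoff.

### 1.1 Our results

As in [SZ26a], we assume throughout that $\Omega\neq\varnothing$, that the $A_i$ are linearly independent, and that $\bigcap_i\ker A_i=\{0\}$. For $y\in\Omega$ and $h\in\mathbb R^m$, let
$$A_h:=\sum_ih_iA_i,\qquad B_h:=S(y)^{-1/2}A_hS(y)^{-1/2},\qquad |h|_y:=\|B_h\|_{\rm op}.$$
Thus $|h|_y\le\delta$ means that $(1-\delta)S(y)\preceq S(y+h)\preceq(1+\delta)S(y)$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(2mn)$.

**Definition 1.1 (Stability).** Let $0<\delta<1<\kappa$. A map $H:\Omega\to\mathbb S^m$ is *$(\delta,\kappa)$-stable* if $H(y+h)\preceq\kappa H(y)$ whenever $y\in\Omega$ and $|h|_y\le\delta$. A barrier $F$ is $(\delta,\kappa)$-stable if $\nabla^2F$ is.

Stability is necessary for computing a preconditioner from an approximate slack alone. Suppose that a procedure receives the pencil and any $\widetilde S$ within a spectral factor $1\pm\delta$ of $S(y)$. Suppose that, with probability above $1/2$, it returns $P$ with $\nabla^2F(y)\preceq P\preceq\kappa\nabla^2F(y)$. The input $\widetilde S=S(y+h)$ is valid for both $y$ and $y+h$, so some output satisfies $\nabla^2F(y+h)\preceq P\preceq\kappa\nabla^2F(y)$.

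**Main result I:** Our lower bound applies to every self-concordant barrier, whether or not it can be evaluated efficiently.

**Theorem 1.2 (Lower bound; informal version of Corollary 2.2).** *Let $j\ge1$ and $2\le m\le n\le m^{j+1}$. On some bounded spectrahedron with at most $m$ variables and order at most $n$, every $(\delta,\kappa)$-stable $\nu$-self-concordant barrier satisfies*
$$\nu\ \ge\ \frac n2\Bigl(\frac{\delta^2}{4j\kappa}\Bigr)^j .$$

For constant $\delta,\kappa,j$, this gives $\nu=\Omega(n)$. At $n=m^{j+1}$, the bound can be rewritten as
$$\kappa\ \ge\ \frac{\delta^2m}{4j}\Bigl(\frac m{2\nu}\Bigr)^{1/j}.\tag{1.1}$$
Already at $n=m^2$, a barrier with $\nu=\widetilde O(m)$ therefore needs slack accuracy $\delta=\widetilde O(m^{-1/2})$ to achieve $\kappa=\widetilde O(1)$. Theorem 6.1 gives a related bound for arbitrary families of rounding ellipsoids, which need not come from a barrier.

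**Main result II:** Up to logarithmic factors, no barrier with nearly linear parameter has better worst-case stability than the matrix Lee–Sidford barrier.

**Theorem 1.3 (Informal version of Theorem 7.1).** *For every pencil and every $0<\delta\le1/2$, the matrix Lee–Sidford barrier is $(\delta,\widetilde O(1+\delta^2m))$-stable.*

**Main result III:** Between these two extremes, a capped version of that barrier nearly matches the lower bound at constant $\delta$. Let $\nu^*(m,n,\kappa)$ be the infimum of all $\nu$ such that every bounded spectrahedron with at most $m$ variables and order at most $n$ has a $(1/2,\kappa)$-stable $\nu$-self-concordant barrier.

**Theorem 1.4 (Informal version of Theorem 12.1).** *For $2\le m\le n\le m^{O(1)}$ and $\kappa\ge4$,*
$$\Omega(W)\le\nu^*(m,n,\kappa)\le\widetilde O(mW),\qquad W:=\max_{i=0,1,2,\dots}\ \kappa^{-i}\min\{m^{i+1},n\}.$$

The upper bound is an existence statement, and we do not analyze the cost of evaluating the barrier. We leave open the remaining factor $m$ and the intermediate tradeoff for $\delta=o(1)$.

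Theorem 1.2 concerns barriers on the given feasible region and is not a running-time lower bound. It does not cover methods that add variables, maintain weights as separate state, or use more accurate information to correct a preconditioner.

### 1.2 Comparison of barriers

Table 1 summarizes the bounds. Its last two rows separate semidefinite from linear programming.

| Barrier | Domain | Parameter $\nu$ | Factor $\kappa$ |
|---|---|---|---|
| Logarithmic [NN94] | spectrahedra | $m^{j+1}$ | $4$ |
| Hybrid [Ans00] | spectrahedra | $m^{1+j/2}$ | at least $\sqrt m$, by (1.1) |
| Matrix Lee–Sidford [SZ26a] | spectrahedra | $m$ | $m$, by (1.1) and Theorem 7.1 |
| Capped (Theorem 7.2) | bounded spectrahedra | $m^2(m/\kappa)^j$ | $4\le\kappa\le m$ |
| Any barrier (Corollary 2.2) | bounded spectrahedra | at least $m(m/\kappa)^j$ | $4\le\kappa\le m$ |
| Tensor volumetric (Theorem 7.3) | polyhedra | $m^{2\sqrt{j+1}}$ | $O_j(1)$ |

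*Table 1: Worst-case bounds for $n=m^{j+1}$, fixed $j\ge1$, and $\delta=1/2$, up to constant and logarithmic factors.*

The classical lower bounds on barrier parameters [NN94, GT98] apply to all barriers. They cannot exceed $m$, because every convex body in $\mathbb R^m$ has an $m$-self-concordant barrier [Che23].

The closest earlier notions to stability are $\ell_\infty$ self-concordance [GKV24] and the long-step property of barriers with negative curvature [Gül97, NT16]. A logarithmically homogeneous barrier with negative curvature is $(\delta,(1-\delta)^{-2})$-stable for every $\delta$ [DTV25, Proposition 3.2]. Definition 1.1 asks for much less, since it involves a single radius and allows $\kappa$ to grow with $m$.

### 1.3 Technical overview

**The lower bound.** On the cone $\{w>0,\ t>x^2/w\}$, consider the function
$$-a\log(t-x^2/w)-b\log w .$$
At $t=w=1$, its second derivative in $w$ is $b$ when $x=0$, and at least $b+2\delta^2a$ when $x=\delta$. Stability therefore forces $b\ge2\delta^2a/(\kappa-1)$. A fixed fraction of the weight on a Schur complement must reappear on its denominator.

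We replace $t$ by a whole cone and subtract $r$ fractions $x_i^2/w_i$ from it. This adds only $2r$ variables, and each new denominator inherits a fraction of the *total* previous weight. Under iteration, the dimension grows additively and the weight multiplicatively. An arbitrary barrier need not have the form above, so at each level we first average it over a group of symmetries.

**The upper bounds.** The proxy Hessian of [SZ26a] has the form $\operatorname{tr}[MB_u^2]$ with $\operatorname{tr}[M]=m$. We show that a matrix factor of $M$ moves by $\widetilde O(\delta\sqrt m)$ in Frobenius norm, which gives Theorem 1.3.

For Theorem 1.4, we multiply the potential by $k$ and cap its weights so that $M\preceq I$. Up to logarithmic factors, the resulting curvature lies between the sums of the top $k$ and the top $km$ squared singular values of $B_u$. We combine $k=1,m,m^2,\dots$ with geometrically decreasing coefficients. The lower bound at each level then controls the upper bound at the previous level. A final smoothing step gives self-concordance at the cost of a factor $m$.

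### 1.4 Organization

Part I contains the lower bounds. Section 2 states the main one, Sections 3–5 prove it, and Section 6 treats rounding ellipsoids. Part II contains the upper bounds, which are stated in Section 7 and proved in Sections 8–11. Section 12 combines the two parts.

# Part I. The lower bound

## 2 The main lower bound

**Theorem 2.1 (Parameter of a stable barrier).** *Let $k\ge1$ and $r,j\ge0$ be integers. In $k+2rj$ variables, there are a spectrahedral cone of order $k(r+1)^j$ and a bounded spectrahedron of order $k(r+1)^j+1$ with the following property. For all $0<\delta<1<\kappa$, every $(\delta,\kappa)$-stable $\nu$-self-concordant barrier on either set satisfies*
$$\nu\ge k\Bigl(1+\frac{2r\delta^2}{\kappa-1}\Bigr)^j .$$

Taking $k=r=1$ shows that, when the order is unrestricted, constant $\delta$ and $\kappa$ can force a parameter exponential in the dimension. For polynomial order, we obtain the following.

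**Corollary 2.2 (Prescribed dimensions).** *Let $j\ge1$ and $2\le m\le n\le m^{j+1}$ be integers. There is a bounded spectrahedron with at most $m$ variables and order at most $n$ on which, for all $0<\delta<1<\kappa$, every $(\delta,\kappa)$-stable $\nu$-self-concordant barrier satisfies*
$$\nu\ge\max\Bigl\{\frac m2,\ \frac n2\Bigl(\frac{\delta^2}{4j\kappa}\Bigr)^j\Bigr\}.$$

## 3 Preliminaries for the lower bound

We write $\mathbf e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product.

We have $|h|_y<1$ exactly when $y\pm h\in\Omega$. Hence the norm $|\cdot|_y$ depends only on the set $\Omega$, and $|gh|_{gy}=|h|_y$ for every linear bijection $g$ with $g\Omega=\Omega$.

A *whitener* of $S$ is a matrix $J$ with $JSJ^\top=I$. It equals $OS^{-1/2}$ for an orthogonal $O$. If $|h|_y<1$, then $(I+B_h)^{-1/2}S(y)^{-1/2}$ is a whitener of $S(y+h)$. Consequently, if $N_y(u)$ denotes a fixed unitarily invariant norm of $B_u$, then
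$$(1+|h|_y)^{-1}N_y(u)\le N_{y+h}(u)\le(1-|h|_y)^{-1}N_y(u).\tag{3.1}$$
The Frobenius norm shows that the logarithmic barrier is $(\delta,(1-\delta)^{-2})$-stable.

For a $C^3$ function $F$ with positive definite Hessian, let $\|h\|_y:=(\nabla^2F(y)[h,h])^{1/2}$. We call $F$ a *$\nu$-self-concordant barrier* if it diverges at $\partial\Omega$ and, for all $y$ and $h$,
$$|\nabla^3F(y)[h,h,h]|\le2\|h\|_y^3,\qquad|\nabla F(y)[h]|^2\le\nu\|h\|_y^2 .$$

**Fact 3.1 (Self-concordance estimates [Nes18, Chapter 5]).** *Let $F$ be such a barrier, and let $y,z\in\Omega$.*

*(a) If $\|h\|_y<1$, then $y+h\in\Omega$ and $(1-\|h\|_y)^2\nabla^2F(y)\preceq\nabla^2F(y+h)\preceq(1-\|h\|_y)^{-2}\nabla^2F(y)$.*

*(b) $\nabla F(y)[z-y]\le\nu$.*

*(c) If $\nabla F(y)[z-y]\ge0$, then $\|z-y\|_y\le\nu+2\sqrt\nu$.*

Applying these statements to $y\pm h$ gives
$$|h|_y\le\|h\|_y\le(\nu+2\sqrt\nu)|h|_y,\qquad|\nabla F(y)[h]|\le\nu|h|_y.\tag{3.2}$$

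**Fact 3.2 (Markov–Kakutani theorem).** *A commuting family of continuous affine self-maps of a nonempty compact convex set in a locally convex Hausdorff space has a common fixed point.*

## 4 Construction of the hard spectrahedra

We use a Schur complement extension. Similar extensions generate the homogeneous cones, whose optimal barrier parameters were determined by Güler and Tunçel [GT98].

Let $S$ be an injective *linear* pencil of order $N$ with cone $\Omega$, and suppose that $S(e)=I$. For $x,w\in\mathbb R^r$, define
$$S^+(z,x,w):=\begin{pmatrix}S(z)&x^\top\otimes I_N\\ x\otimes I_N&\operatorname{Diag}(w)\otimes I_N\end{pmatrix},\qquad e^+:=(e,0,\mathbf 1).$$
This is an injective linear pencil of order $N(r+1)$, and $S^+(e^+)=I$. By the Schur complement criterion, its cone is
$$\Omega^+=\{(z,x,w):w>0,\ p\in\Omega\},\qquad p:=z-\Bigl(\sum_{i=1}^r\frac{x_i^2}{w_i}\Bigr)e .$$

For $c\in\mathbb R^r$, $\lambda>0$ and $\mu\in\mathbb R^r_{>0}$, define the *shears* and *scalings*
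$$\sigma_c(z,x,w):=\Bigl(z+\sum_i(2c_ix_i+c_i^2w_i)e,\ x+c\circ w,\ w\Bigr),$$
$$\tau_{\lambda,\mu}(z,x,w):=\bigl(\lambda z,\ \sqrt{\lambda\mu}\circ x,\ \mu\circ w\bigr).$$

**Lemma 4.1 (Symmetries).** *The shears and the scalings form two commutative groups of linear automorphisms of $\Omega^+$. Moreover, $\sigma_c\sigma_{c'}=\sigma_{c+c'}$ and $\tau_{\lambda,\mu}\sigma_c\tau_{\lambda,\mu}^{-1}=\sigma_{\sqrt{\lambda/\mu}\,\circ\,c}$.*

*Proof.* We use the coordinates $(p,\xi,w)\in\Omega\times\mathbb R^r\times\mathbb R^r_{>0}$, where $\xi_i:=x_i/w_i$. The shear maps this triple to $(p,\xi+c,w)$, and the scaling maps it to $(\lambda p,\sqrt{\lambda/\mu}\circ\xi,\mu\circ w)$. All claims follow from these formulas. ∎

The cone of Theorem 2.1 is obtained by applying the extension $j$ times to the orthant $\mathbb R^k_{>0}$, with $S(z)=\operatorname{Diag}(z)$ and $e=\mathbf 1$. If the resulting pencil $S$ has order $N$ and cone $\Omega$, the bounded spectrahedron is
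$$\Omega^{\rm b}:=\{y\in\Omega:\operatorname{tr}[S(y)]<2N\}.$$
It needs one additional scalar block, and it is bounded because $S$ is injective. In both pencils $A_e$ is invertible, so the standing assumptions hold.

## 5 Averaging a stable barrier

### 5.1 Admissible functions

Self-concordance with constant $2$ is not preserved by averaging. We therefore keep only consequences of it that are linear inequalities in $F$. Fix $\delta$, $\kappa$ and a number $D\ge1$, and let $\Omega$ be any of the cones in Section 4.

**Definition 5.1 (Admissible function).** A function $F\in C^2(\Omega)$ is *admissible* if the following conditions hold for all $y\in\Omega$ and all $h$.

- (A1) $|\nabla F(y)[h]|\le D|h|_y$.
- (A2) $|h|_y^2\le\nabla^2F(y)[h,h]\le D^2|h|_y^2$.
- (A3) If $D|h|_y<1$, then $(1-D|h|_y)^2\nabla^2F(y)\preceq\nabla^2F(y+h)\preceq(1-D|h|_y)^{-2}\nabla^2F(y)$.
- (A4) If $|h|_y\le\delta$, then $\nabla^2F(y+h)\preceq\kappa\nabla^2F(y)$.

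The *degree* of $F$ is $\sup_y(-\nabla F(y)[y])$. Let $\mathcal C(\Omega,\nu)$ be the set of admissible functions of degree at most $\nu$ with $F(e)=0$.

We equip $C^2(\Omega)$ with the topology of locally uniform convergence of derivatives of order at most two.

**Lemma 5.2 (Compactness).** *The set $\mathcal C(\Omega,\nu)$ is convex and compact. It is nonempty if $D\ge\nu+2\sqrt\nu$ and either $\Omega$ or $\Omega^{\rm b}$ has a $(\delta,\kappa)$-stable $\nu$-self-concordant barrier.*

*Proof.* Both claims use the Arzelà–Ascoli theorem.

*Compactness.* Each defining condition is closed and convex. On a compact subset of $\Omega$, the norms $|\cdot|_y$ are uniformly comparable to the Euclidean norm. There, (A1), (A2) and $F(e)=0$ give uniform bounds on $F$, $\nabla F$ and $\nabla^2F$, and (A3) makes the Hessians equicontinuous. The Arzelà–Ascoli theorem and a diagonal argument prove compactness.

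*Nonemptiness.* If $F$ is a barrier on $\Omega$, then $F-F(e)\in\mathcal C(\Omega,\nu)$ by Fact 3.1(a), (3.2), and $|y|_y=1$.

If $F$ is a barrier on $\Omega^{\rm b}$, let $F_t(y):=F(y/t)-F(e/t)$ for $t\ge1$. This is a $(\delta,\kappa)$-stable $\nu$-self-concordant barrier on $t\Omega^{\rm b}$. The norm associated with this domain is
$$\max\Bigl\{|h|_y,\ \frac{|\operatorname{tr}[S(h)]|}{2Nt-\operatorname{tr}[S(y)]}\Bigr\}.$$
Since $|\operatorname{tr}[S(h)]|\le|h|_y\operatorname{tr}[S(y)]$, it equals $|h|_y$ whenever $\operatorname{tr}[S(y)]\le Nt$. Thus, on each compact subset of $\Omega$, conditions (A1)–(A4) and $-\nabla F_t(y)[y]\le\nu$ hold for all large $t$. As above, a subsequence converges to an element of $\mathcal C(\Omega,\nu)$. ∎

The base case is a version of the classical bound for the orthant [NN94].

**Lemma 5.3 (The orthant).** *Every admissible function on $\mathbb R^k_{>0}$ has degree at least $k$.*

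*Proof.* At the point $z+t\mathbf e_i$, the direction $\mathbf e_i$ has norm $1/(z_i+t)$. By (A1), $\partial_iF(z+t\mathbf e_i)\to0$ as $t\to\infty$. By (A2),
$$-\partial_iF(z)=\int_0^\infty\partial_i^2F(z+t\mathbf e_i)\,\mathrm dt\ge\int_0^\infty\frac{\mathrm dt}{(z_i+t)^2}=\frac1{z_i}.$$
Multiplying by $z_i$ and summing over $i$ proves the claim. ∎

### 5.2 A normal form

The next lemma replaces an arbitrary admissible function by one with explicit dependence on the new variables.

**Lemma 5.4 (Normal form).** *If $\mathcal C(\Omega^+,\nu)$ is nonempty, then it contains a function*
$$F(z,x,w)=f(p)-\sum_{i=1}^rb_i\log w_i .$$
*Here, for some $a\ge1$, we have $f\in\mathcal C(\Omega,a)$, $f(\lambda p)=f(p)-a\log\lambda$ for all $\lambda>0$, and $a+\sum_ib_i\le\nu$.*

*Proof.* We apply Fact 3.2 twice and then identify the fixed point.

*A fixed point.* For a linear automorphism $g$ of $\Omega^+$, let $(T_gF)(y):=F(gy)-F(ge^+)$. Since $g$ preserves the norms $|\cdot|_y$, this is a continuous affine self-map of $\mathcal C(\Omega^+,\nu)$. Also, $T_gT_{g'}=T_{g'g}$.

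By Fact 3.2, the functions fixed by all shears form a nonempty compact convex set. The scalings preserve this set, because they conjugate shears to shears. A second application of Fact 3.2 gives a function $F$ fixed by both groups. On the group that they generate,
$$F(gy)=F(y)+\chi(g),\qquad\chi(g):=F(ge^+),$$
and $\chi$ is a continuous homomorphism to $(\mathbb R,+)$.

*The homomorphism.* By Lemma 4.1, $\sigma_{2c}=\tau_{4,\mathbf 1}\sigma_c\tau_{4,\mathbf 1}^{-1}$. Hence $2\chi(\sigma_c)=\chi(\sigma_{2c})=\chi(\sigma_c)$, and so $\chi(\sigma_c)=0$. On the scalings, continuity gives
$$\chi(\tau_{\lambda,\mu})=-a\log\lambda-\sum_ib_i\log\mu_i$$
for real numbers $a,b_i$.

*The formula.* Let $f(p):=F(p,0,\mathbf 1)$. The identity $(z,x,w)=\sigma_\xi\tau_{1,w}(p,0,\mathbf 1)$ gives the stated form of $F$. The scaling $\tau_{\lambda,\mathbf 1}$ gives the homogeneity of $f$, so $f$ has degree $a$. The scaling $\tau_{\lambda,\lambda\mathbf 1}$ is multiplication by $\lambda$, so $F$ has degree $a+\sum_ib_i$, which is therefore at most $\nu$.

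Finally, $S^+(p,0,\mathbf 1)=S(p)\oplus I$, and at this point the direction $(h,0,0)$ has norm $|h|_p$. Thus $f$ inherits (A1)–(A4), and $a=\nabla^2f(e)[e,e]\ge1$. ∎

### 5.3 Amplification

We now apply stability to the normal form.

**Lemma 5.5 (One extension).** *Let $\theta:=2\delta^2/(\kappa-1)$. If $\mathcal C(\Omega^+,\nu)$ is nonempty, then so is $\mathcal C(\Omega,\nu/(1+r\theta))$.*

*Proof.* Take $F$ from Lemma 5.4 and fix $i$. We restrict $F$ to points that agree with $e^+$ except in the coordinates $x_i$ and $w_i$. At these points $p=(1-x_i^2/w_i)e$, and therefore
$$F=-a\log(w_i-x_i^2)+(a-b_i)\log w_i .$$
At $w_i=1$, the second derivative in $w_i$ is $b_i+a\bigl((1-x_i^2)^{-2}-1\bigr)$. This equals $b_i$ for $x_i=0$, and it is at least $b_i+2\delta^2a$ for $x_i=\delta$.

The displacement $(0,\delta\mathbf e_i,0)$ has norm $\delta$ at $e^+$. Condition (A4) gives $b_i+2\delta^2a\le\kappa b_i$, that is, $b_i\ge\theta a$. Hence $\nu\ge a(1+r\theta)$, and $f$ belongs to the required set. ∎

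### 5.4 Proof of the main lower bound

*Proof of Theorem 2.1.* Set $D:=\max\{1,\nu+2\sqrt\nu\}$. By Lemma 5.2, the final cone has an admissible function of degree at most $\nu$. Applying Lemma 5.5 $j$ times gives one on the orthant of degree at most $\nu/(1+r\theta)^j$. By Lemma 5.3, this number is at least $k$. ∎

*Proof of Corollary 2.2.* Let $q:=(n/m)^{1/j}\in[1,m]$, and choose $k:=\lceil m/2\rceil$ and $r:=\lceil q/(4j)\rceil-1$. Since $2rj<m/2$, there are at most $m$ variables. Since $r+1\le q$ and $k\le m-1$, the order is at most $(m-1)n/m+1\le n$. Finally,
$$1+r\theta\ge\max\Bigl\{1,\ (r+1)\frac{\delta^2}\kappa\Bigr\}\ge\max\Bigl\{1,\ \frac{q\delta^2}{4j\kappa}\Bigr\},$$
and Theorem 2.1 gives both bounds. ∎

## 6 Rounding ellipsoids

At order $\Theta(m^2)$, an obstruction remains even if the local metric is not required to be a Hessian.

**Theorem 6.1 (Stable rounding).** *Let $k$ be a power of two. There is a spectrahedral cone with $m=5k$ variables and order $k(2k+1)$ with the following property. If $H:\Omega\to\mathbb S^m$ is $(\delta,\kappa)$-stable and $|u|_y^2\le u^\top H(y)u\le\rho|u|_y^2$ for all $y,u$, then $\kappa\rho\ge\delta^4k^2/162$.*

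A fixed multiple of the inverse optimal weight in [SZ26a, Theorem 2.1(d)] satisfies the rounding condition with $\rho=O(m)$. On this cone, that weight changes by a factor $\Omega(m)$ under some constant-factor change of the slack. So does any replacement with the same rounding guarantee.

*Proof.* We average over shears and then sum one inequality for each denominator.

*The cone.* Let $a_1,\dots,a_{2k}\in\{1,3\}^k$ be the vectors $2\cdot\mathbf 1\pm\eta$, where $\eta$ ranges over the columns of a Hadamard matrix. Then $\sum_la_la_l^\top\succeq2kI$. Let
$$\Omega:=\Bigl\{(z,x,w)\in\mathbb R^k\times\mathbb R^{2k}\times\mathbb R^{2k}:\ w>0,\ z>\sum_l\frac{x_l^2}{w_l}a_l\Bigr\}.$$
Its pencil has $k$ blocks. Block $i$ has diagonal $(z_i,w)$, and its first row and column have the off-diagonal entries $\sqrt{(a_l)_i}\,x_l$. The slack at $y_0:=(\mathbf 1,0,\mathbf 1)$ is $I$. The commuting shears
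$$\sigma_c(z,x,w):=\Bigl(z+\sum_l(2c_lx_l+c_l^2w_l)a_l,\ x+c\circ w,\ w\Bigr)$$
preserve $\Omega$.

*Averaging.* The maps $H$ satisfying the hypotheses form a convex set, which is compact under pointwise convergence by Tychonoff's theorem. By Fact 3.2, we may assume that $\sigma_c^\top H(\sigma_cy)\sigma_c=H(y)$ for all $c,y$. Let $\|\cdot\|$ be the norm defined by $H(y_0)$.

*One denominator.* Let $u_l:=(0,0,\mathbf e_l)$ and $t:=\delta/3$. The points $\sigma_{\pm t\mathbf e_l}y_0$ are within $3t^2+\sqrt3t\le\delta$ of $y_0$ in the norm $|\cdot|_{y_0}$. Invariance and stability give
$$\|(t^2a_l,\ \mp t\mathbf e_l,\ \mathbf e_l)\|=\|\sigma_{\mp t\mathbf e_l}u_l\|\le\sqrt\kappa\,\|u_l\|.$$
Averaging the two vectors and subtracting $u_l$, we obtain $t^2\|(a_l,0,0)\|\le2\sqrt\kappa\,\|u_l\|$.

*Summation.* Every signed sum $\sum_l\pm u_l$ has norm one in $|\cdot|_{y_0}$. Averaging over the signs gives $\sum_l\|u_l\|^2\le\rho$. Therefore
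$$4\kappa\rho\ge t^4\sum_l\|(a_l,0,0)\|^2\ge2kt^4\sum_{i=1}^k\|(\mathbf e_i,0,0)\|^2\ge2k^2t^4 .\qquad∎$$

# Part II. The upper bounds

## 7 The main upper bounds

The first theorem matches (1.1), up to logarithmic factors, for barriers with nearly linear parameter.

**Theorem 7.1 (Stability of the matrix Lee–Sidford barrier).** *Let $s:=2\lceil\log(2mn)\rceil$. For every $0<\delta\le1/2$, the matrix Lee–Sidford barrier is $(\delta,\kappa)$-stable with $\kappa=2(2s+1)(1+18s\delta\sqrt m)^2$.*

The second theorem trades a larger parameter for better stability.

**Theorem 7.2 (Capped barriers).** *Suppose that $\Omega$ is bounded. For every integer $j\ge1$ and every real $\lambda\ge1$, it has a $(1/2,O(\lambda\log(2mn)))$-stable $\nu$-self-concordant barrier with*
$$\nu=O\Bigl(m\Bigl(\sum_{i=0}^{j-1}\frac{m^{i+1}}{\lambda^i}+\frac n{\lambda^j}\Bigr)\Bigr).$$
*The implicit constants are absolute.*

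The third theorem shows that Corollary 2.2 fails for linear programs.

**Theorem 7.3 (Polyhedra).** *Suppose that the pencil is diagonal. For every integer $d\ge1$, the polyhedron $\Omega$ has a $(1/2,\,4(2d+1)9^d)$-stable $\nu$-self-concordant barrier with $\nu\le256\,d^4m^dn^{1/(d+1)}$.*

For $n\le m^{j+1}$, the choice $d=\lfloor\sqrt{j+1}\rfloor$ gives $\nu=O_j(m^{2\sqrt{j+1}})$.

## 8 Preliminaries for the upper bounds

We recall the construction of [SZ26a] as a function of an arbitrary slack $S\succ0$. Let $J$ be a whitener of $S$, and let $G\succ0$ be an $m\times m$ matrix with Cholesky factor $L$. With $s$ as in Theorem 7.1, define
$$V_a:=\sum_iL_{ia}JA_iJ^\top,\qquad\mathcal V:=[V_1\ \cdots\ V_m],\qquad\mathcal Z(J,G):=\begin{pmatrix}0&\mathcal V\\\mathcal V^\top&0\end{pmatrix},$$
$$\mathcal F(J,G):=\frac{\mathcal Z(J,G)^s}{\sqrt2},\qquad f_S(G):=\frac1{2s}\operatorname{tr}[\mathcal Z(J,G)^{2s}]-\log\det G-m .$$
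Changing the whitener conjugates $\mathcal Z$ by an orthogonal matrix $I_{m+1}\otimes O$. Thus $f_S$ does not depend on $J$, and it is invariant under a simultaneous congruence of $S$ and the $A_i$. Let $\varphi(S):=\frac12\min_{G\succ0}f_S(G)$. The *matrix Lee–Sidford barrier* is $10^6s^2\varphi(S(y))$.

**Fact 8.1 ([SZ26a, Theorem 2.1 and Lemmas 5.6, 5.8 and 11.5]).** *The function $f_S$ has a unique minimizer $G_*(S)$, and $\varphi$ is smooth. For each $S\succ0$, there is a matrix $M_S\succ0$ with $\operatorname{tr}[M_S]=m$ such that the following statements hold.*

*(a) For $E\in\mathbb S^n$ and $T:=S^{-1/2}ES^{-1/2}$,*
$$\nabla\varphi(S)[E]=-\operatorname{tr}[M_ST],\qquad\operatorname{tr}[M_ST^2]\le\nabla^2\varphi(S)[E,E]\le(2s+1)\operatorname{tr}[M_ST^2].$$

*(b) Let $B_u:=S^{-1/2}A_uS^{-1/2}$ and $Q_S[u,u]:=\operatorname{tr}[M_SB_u^2]$. Then $\|B_u\|_{\rm op}^2\le9Q_S[u,u]$.*

*(c) The factor $\mathcal F_*:=\mathcal F(J,G_*(S))$ satisfies $\|\mathcal F_*\|_F^2=m$ and $Q_S[u,u]=\|(I_{m+1}\otimes JA_uJ^\top)\mathcal F_*\|_F^2$.*

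*(d) For every $G\succ0$, $\|\mathcal F(J,G)-\mathcal F_*\|_F^2\le s\,(f_S(G)-2\varphi(S))$.*

By (a), $\varphi$ is convex. It is also *geodesically convex*, that is, convex along every curve $S^{1/2}e^{tT}S^{1/2}$. Indeed, the second derivative at $t=0$ is $\nabla^2\varphi(S)[E,E]-\operatorname{tr}[M_ST^2]\ge0$, and any point of the curve can serve as its base point.

The curve of this form from $S_0$ to $S_1$ is the weighted geometric mean $S_0\#_tS_1$. For $t\in[0,1]$, it is monotone in both arguments for the semidefinite order [Bha07, Chapter 4].

For the smoothing step, we use two standard facts about log-concave measures.

**Fact 8.2 (Log-concave measures).**

*(a) [BE19, Che23] Let $X$ have density proportional to $e^{\theta^\top x}$ on a convex body in $\mathbb R^d$. Then $\operatorname{Var}[\theta^\top X]\le d$. Every linear functional $Y$ of $X-\mathbb E[X]$ satisfies $|\mathbb E[Y^3]|\le2\,\mathbb E[Y^2]^{3/2}$.*

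*(b) [LV07] A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.*

## 9 Stability of the matrix Lee–Sidford barrier

*Proof of Theorem 7.1.* Let $|h|_y\le\delta$, and write $Q_y:=Q_{S(y)}$. By Fact 8.1(a), it suffices to prove
$$Q_{y+h}\preceq2(1+18s\delta\sqrt m)^2Q_y.\tag{9.1}$$
By (3.1) and Fact 8.1(b), $Q_{y+h}[u,u]\le m|u|_{y+h}^2\le36m\,Q_y[u,u]$. This proves (9.1) when $\delta\ge1/(4s)$. For smaller $\delta$, we move the slack and the weight separately.

Let $G:=G_*(S(y))$, $J:=S(y)^{-1/2}$, and $J':=(I+B_h)^{-1/2}J$. Define
$$\mathcal F_0:=\mathcal F(J,G),\qquad\mathcal F_1:=\mathcal F(J',G),\qquad\mathcal F_2:=\mathcal F\bigl(J',G_*(S(y+h))\bigr).$$
Write $\mathcal Z:=\mathcal Z(J,G)$, $\mathsf T:=I_{m+1}\otimes B_h$, and $\mathsf K:=(I+\mathsf T)^{-1/2}$. Then $\mathcal Z(J',G)=\mathsf K\mathcal Z\mathsf K$ and $\operatorname{tr}[\mathcal Z^{2s}]=2m$. Moreover,
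$$\|\mathsf K-I\|_{\rm op}\le(1-\delta)^{-1/2}-1\le\delta .$$

*Moving the slack.* In $(\mathsf K\mathcal Z\mathsf K)^s$, expand each of the $2s$ factors $\mathsf K$ as $I+(\mathsf K-I)$. Hölder's inequality for Schatten norms, with exponent $2s$ on each $\mathcal Z$, gives
$$\|\mathcal F_1-\mathcal F_0\|_F\le\bigl((1-\delta)^{-s}-1\bigr)\sqrt m\le\tfrac43s\delta\sqrt m .$$

*Moving the weight.* For $|t|\le1$, the function $g(t):=f_{S(y+th)}(G)$ equals a constant plus
$$\frac1{2s}\operatorname{tr}\bigl[((I+t\mathsf T)^{-1}\mathcal Z)^{2s}\bigr].$$
Expand the inverses in Neumann series. For $i\ge1$, at most $(2s)^i$ terms have degree $i$ in $t$. By Hölder's inequality, the coefficient of $t^i$ is therefore at most $\frac ms(2s\delta)^i$ in absolute value. Since $2s\delta\le1/2$,
$$g(1)+g(-1)-2g(0)\le\tfrac{32}3s\delta^2m .$$
Convexity of $\varphi$ gives
$$2\varphi(S(y+h))\ge4\varphi(S(y))-2\varphi(S(y-h))\ge2g(0)-g(-1).$$
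Fact 8.1(d) now yields $\|\mathcal F_2-\mathcal F_1\|_F^2\le\frac{32}3s^2\delta^2m$.

*Comparing the metrics.* We also have $\|\mathsf K\mathcal F_2-\mathcal F_2\|_F\le\delta\sqrt m$. Adding the three bounds gives $\|\mathsf K\mathcal F_2-\mathcal F_0\|_F\le6s\delta\sqrt m$. With $B_u$ taken at $y$, Fact 8.1(c) implies
$$\sqrt{Q_{y+h}[u,u]}=\|\mathsf K(I_{m+1}\otimes B_u)\mathsf K\mathcal F_2\|_F\le\sqrt2\Bigl(\sqrt{Q_y[u,u]}+6s\delta\sqrt m\,\|B_u\|_{\rm op}\Bigr).$$
Fact 8.1(b) completes the proof of (9.1). ∎

## 10 Capped barriers

Throughout this section, $\Omega$ is bounded. Let $\|B\|_{(k)}$ be the Euclidean norm of the $\min\{k,n\}$ largest singular values of $B$. This is a unitarily invariant norm.

For a function $\Psi$ on $\Omega$, let $\underline D^2\Psi(y)[u]$ and $\overline D^2\Psi(y)[u]$ be the lower and upper limits, as $t\to0$, of
$$t^{-2}\bigl(\Psi(y+tu)+\Psi(y-tu)-2\Psi(y)\bigr).$$

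### 10.1 Capping the weights

We cap the weights by allowing the slack to grow at a log-determinant cost. This is a matrix analog of rescaling rows until their leverage scores are small [CLM+15].

**Lemma 10.1 (Capped potential).** *Let $\bar s:=2\lceil\log(4mn)\rceil$. For every integer $k\ge1$, there is a convex function $\Psi_k:\Omega\to\mathbb R$ with the following properties. At each $y\in\Omega$, there is a matrix $0\preceq M\preceq I$ with $\operatorname{tr}[M]\le km$ such that*
$$\Psi_k(y+h)\ge\Psi_k(y)-\operatorname{tr}[M\log(I+B_h)]\qquad\text{whenever }y+h\in\Omega.\tag{10.1}$$
*Moreover, for all $y$ and $u$,*
$$\tfrac1{44}\|B_u\|_{(k)}^2\le\underline D^2\Psi_k(y)[u]\le\overline D^2\Psi_k(y)[u]\le(2\bar s+3)\|B_u\|_{(km)}^2.\tag{10.2}$$

*Proof.* We define $\Psi_k$ by a minimization, read the cap off its optimality conditions, and then bound it from both sides by smooth functions.

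*Definition.* Let $\bar\varphi$ be the potential of the doubled matrices $A_i\oplus A_i$, whose exponent is $\bar s$. Let $R:=6\sqrt{km}\,\sup_{y\in\Omega}\|S(y)\|_{\rm op}$. Define
$$\psi(S):=\min_{S'\succeq S}\bigl\{k\bar\varphi(S'\oplus RI)+\log\det S'\bigr\}-\log\det S,\qquad\Psi_k(y):=\psi(S(y)).$$
Dropping the first block from the trace power bounds $\bar\varphi(S'\oplus RI)$ below by a constant independent of $S'$. Also, $\log\det S'\to\infty$ as $S'\succeq S$ grows without bound. Hence the minimum is attained.

The function $\psi$ is geodesically convex. Indeed, if $S_0',S_1'$ are minimizers for $S_0,S_1$, then $S_0'\#_tS_1'$ is feasible for $S_0\#_tS_1$. Along these curves, $\bar\varphi$ is convex and $\log\det$ is affine.

*Optimality conditions.* By a congruence on the first block, we may assume that $S(y)=I$. Let $S'=I+Z$ be a minimizer, let $X:=(I+Z)^{-1}$, and let $\Pi$ be the orthogonal projector onto the range of $Z$. Let $M$ be $k$ times the first diagonal block of $M_{S'\oplus RI}$. Then $M\succeq0$ and $\operatorname{tr}[M]\le km$.

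The gradient of the objective in $Z$ is $X^{1/2}(I-M)X^{1/2}$. At a minimizer over $Z\succeq0$, it is positive semidefinite and its product with $Z$ vanishes. Consequently,
$$M\Pi=\Pi,\qquad0\preceq I-X\preceq\Pi\preceq M\preceq I,\qquad(I-M)X^{1/2}=I-M.$$
In particular, $M$ commutes with $X$. For $T\in\mathbb S^n$ and $T':=X^{1/2}TX^{1/2}$, it follows that
$$\operatorname{tr}[MT'^2]\le\operatorname{tr}[MT^2],\qquad\operatorname{tr}[T^2]-\operatorname{tr}[T'^2]\le2\operatorname{tr}[(I-X)T^2]\le2\operatorname{tr}[MT^2].\tag{10.3}$$

*The bound from above.* The smooth function
$$\Gamma(Y):=k\bar\varphi((Y+Z)\oplus RI)+\log\det(Y+Z)-\log\det Y$$
satisfies $\psi\le\Gamma$, with equality at $I$. Fact 8.1(a) and (10.3) give
$$\nabla\Gamma(I)[T]=\operatorname{tr}[(I-M)T']-\operatorname{tr}[T]=-\operatorname{tr}[MT],\qquad\nabla^2\Gamma(I)[T,T]\le(2\bar s+3)\operatorname{tr}[MT^2].$$
Since $0\preceq M\preceq I$ and $\operatorname{tr}[M]\le km$, we have $\operatorname{tr}[MB_u^2]\le\|B_u\|_{(km)}^2$. This proves the upper bound in (10.2).

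*The bound from below.* The convex function $t\mapsto\psi(e^{tT})$ is touched from above at zero by the differentiable function $\Gamma(e^{tT})$. It therefore has the same derivative there, and $\psi(e^T)\ge\psi(I)-\operatorname{tr}[MT]$. Taking $T=\log(I+B_h)$ proves (10.1). This inequality gives $\Psi_k$ a supporting affine function at every point, so $\Psi_k$ is convex. It also gives $\underline D^2\Psi_k(y)[u]\ge\operatorname{tr}[MB_u^2]$.

*Rounding.* Let $B_u':=X^{1/2}B_uX^{1/2}$. Applying Fact 8.1(b) to the doubled matrices, and using (10.3) and the choice of $R$, we get
$$k\|B_u'\|_{\rm op}^2\le9\operatorname{tr}[MB_u^2]+\frac{9km}{R^2}\|A_u\|_{\rm op}^2\le9\operatorname{tr}[MB_u^2]+\tfrac14\|B_u\|_{\rm op}^2 .$$
The compression $(I-\Pi)B_u(I-\Pi)$ equals $(I-\Pi)B_u'(I-\Pi)$. Its squared Frobenius distance from $B_u$ is at most $2\operatorname{tr}[\Pi B_u^2]\le2\operatorname{tr}[MB_u^2]$. Thus
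$$\|B_u\|_{(k)}^2\le2k\|B_u'\|_{\rm op}^2+4\operatorname{tr}[MB_u^2]\le22\operatorname{tr}[MB_u^2]+\tfrac12\|B_u\|_{(k)}^2,$$
which proves the lower bound in (10.2). ∎

### 10.2 Restoring self-concordance

The capped potential need not be smooth. We regularize it by a log-Laplace transform, as in the entropic barrier [BE19] and in [GLL+23]. The curvature lower bound uses Maurey's concentration argument [Mau91].

**Lemma 10.2 (Smoothing).** *Let $N_y(u)\ge|u|_y$ be a fixed unitarily invariant norm of $B_u$. Let $\Lambda\ge1$, and let $L$ be a positive integer. Suppose that $F_0:\Omega\to\mathbb R$ diverges at $\partial\Omega$, that $e^{-F_0/L}$ is concave, and that for all $y,u$,*
$$N_y(u)^2\le\underline D^2F_0(y)[u]\le\overline D^2F_0(y)[u]\le\Lambda N_y(u)^2 .$$
*Then $\Omega$ has a $(1/2,O(\Lambda))$-stable self-concordant barrier with parameter $m+10^4mL$.*

*Proof.* The Hessian of our barrier is an inverse covariance matrix. We show that the underlying measure is concentrated, and then bound its covariance from both sides.

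*The barrier.* Let $\beta:=10^4m$, and define
$$F(y):=\sup_\theta\Bigl\{\theta^\top y-\log\int_\Omega e^{\theta^\top x-\beta F_0(x)}\,\mathrm dx\Bigr\}.$$
By the standard duality for exponential families, $F$ is smooth on $\Omega$ and diverges at its boundary. If $\theta=\nabla F(y)$ and $X$ has density $\pi\propto e^{\theta^\top x-\beta F_0(x)}$ on $\Omega$, then
$$\mathbb E[X]=y,\qquad\nabla^2F(y)=\Sigma^{-1},\qquad\nabla^3F(y)[u,u,u]=-\mathbb E\bigl[(u^\top\Sigma^{-1}(X-y))^3\bigr],$$
where $\Sigma:=\operatorname{Cov}[X]$.

The density $\pi$ is a marginal of the density proportional to $e^{\theta^\top x}$ on the bounded convex set
$$\{(x,v)\in\Omega\times\mathbb R^{\beta L}:\|v\|_2<e^{-F_0(x)/L}\}.$$
Fact 8.2(a) gives the third-derivative inequality for $F$ and the bound $\theta^\top\Sigma\theta\le m+\beta L$. Hence $F$ is a self-concordant barrier with the stated parameter.

*Concentration.* Let $x_*\in\Omega$ maximize $\pi$, and write $N_*:=N_{x_*}$ and $|\cdot|_*:=|\cdot|_{x_*}$. The function $V:=\log(\pi(x_*)/\pi)$ is convex and nonnegative, and $V(x_*)=0$.

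A continuous function of one variable with nonnegative lower symmetric second derivative is convex. Our hypothesis and (3.1) therefore imply
$$\tfrac49\beta N_*(u)^2\le V(x+u)+V(x-u)-2V(x)\le4\beta\Lambda N_*(u)^2\tag{10.4}$$
whenever $|x\pm u-x_*|_*\le1/2$.

Taking $x=x_*+h/2$ and $u=h/2$ shows that $V(x_*+h)\ge\beta/144$ when $|h|_*=1/4$. By convexity, $V(x_*+h)\ge\beta|h|_*/36$ when $|h|_*\ge1/4$.

Convexity also gives $V(x_*+h)/2\ge V(x_*+h/2)$. A change of variables yields $\mathbb E[e^{V(X)/2}]\le2^m$, so $\mathbb E[V(X)]\le2m$. We conclude that
$$\Pr\bigl[|X-x_*|_*>1/4\bigr]\le1/20,\qquad|y-x_*|_*\le\mathbb E[|X-x_*|_*]\le1/2.\tag{10.5}$$

*The upper Hessian bound.* Let $N_*(u)^2=1/(16\beta\Lambda)$, so that $|u|_*\le1/4$. By (10.4) and (10.5),
$$\int\sqrt{\pi(x+u)\pi(x-u)}\,\mathrm dx\ge\tfrac{19}{20}e^{-1/8}>\tfrac12 .$$
For $\xi\in\mathbb R^m$, multiply the integrand by
$$2\xi^\top u=\xi^\top(x+u-y)-\xi^\top(x-u-y).$$
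Applying the Cauchy–Schwarz inequality to each term gives $|\xi^\top u|\le2(\xi^\top\Sigma\xi)^{1/2}$. Thus $u^\top\Sigma^{-1}u\le4$. By homogeneity, $\nabla^2F(y)[u,u]\le64\beta\Lambda N_*(u)^2$ for every $u$.

*The lower Hessian bound.* Let $\xi$ have norm one in the dual of $N_*$, and let $\Delta$ be the interquartile range of $\xi^\top X$. Intersect the lower and upper quartile half-spaces with $\{|x-x_*|_*\le1/4\}$. By (10.5), each of the two resulting sets has probability at least $1/5$.

Points $x_1,x_2$ in these respective sets satisfy $N_*(x_1-x_2)\ge\Delta$. By (10.4),
$$\pi\Bigl(\frac{x_1+x_2}2\Bigr)\ge e^{\beta\Delta^2/18}\sqrt{\pi(x_1)\pi(x_2)}.$$
The Prékopa–Leindler inequality gives $e^{\beta\Delta^2/18}\le5$, so $\Delta^2\le29/\beta$. By Fact 8.2(b), $\xi^\top\Sigma\xi\le4\Delta^2\le116/\beta$. Dualizing gives $\nabla^2F(y)[u,u]\ge\beta N_*(u)^2/116$.

*Stability.* By (3.1) and (10.5), $\frac12N_y\le N_*\le\frac32N_y$. Therefore, for all $y$ and $u$,
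$$\tfrac1{464}\beta N_y(u)^2\le\nabla^2F(y)[u,u]\le144\,\beta\Lambda N_y(u)^2.$$
Since $N_{y+h}\le2N_y$ when $|h|_y\le1/2$, the barrier is $(1/2,O(\Lambda))$-stable. ∎

### 10.3 Combining the levels

*Proof of Theorem 7.2.* We verify the hypotheses of Lemma 10.2 for
$$F_0(y):=44\sum_{i=0}^{j-1}\lambda^{-i}\Psi_{m^i}(y)-\lambda^{-j}\log\det S(y),\qquad N_y(u)^2:=\sum_{i=0}^{j-1}\lambda^{-i}\|B_u\|_{(m^i)}^2+\lambda^{-j}\|B_u\|_F^2 .$$

*Curvature.* The term $i=0$ gives $N_y(u)\ge|u|_y$. By (10.2), $\underline D^2F_0(y)[u]\ge N_y(u)^2$. Shifting the index gives
$$\sum_{i=0}^{j-1}\lambda^{-i}\|B_u\|_{(m^{i+1})}^2\le\lambda N_y(u)^2 .$$
Hence the upper curvature bound holds with $\Lambda:=44(2\bar s+3)\lambda+1$.

*Concavity.* Let $L:=\lceil44\sum_{i<j}\lambda^{-i}m^{i+1}+\lambda^{-j}n\rceil$. Adding (10.1) over the levels and including the logarithmic term gives a matrix $M\succeq0$ with $\operatorname{tr}[M]\le L$ and
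$$F_0(y+h)-F_0(y)\ge-\operatorname{tr}[M\log(I+B_h)]\ge-L\log\bigl(1+\operatorname{tr}[MB_h]/L\bigr).$$
The last step is Jensen's inequality in an eigenbasis of $B_h$, with the remaining mass $L-\operatorname{tr}[M]$ placed at zero. Thus $e^{-F_0/L}$ is touched from above by an affine function at every point, and it is concave.

*The boundary.* Each $\Psi_k$ is convex on a bounded set, so it is bounded below. The logarithmic term makes $F_0$ diverge at $\partial\Omega$. Lemma 10.2 now proves the theorem. ∎

## 11 Stable barriers for polyhedra

We apply Vaidya's volumetric construction [Vai96] to tensor powers of the constraints. Barvinok [Bar03] uses the same lifting to approximate norms by polynomials.

*Proof of Theorem 7.3.* We bound the derivatives through leverage scores and then compare those scores at nearby points.

*Definition.* Write $\Omega=\{y:\ell_k(y)>0\text{ for all }k\le n\}$, where $\ell_k$ is affine with gradient $a_k$. By the standing assumptions, the $a_k$ are nonzero and span $\mathbb R^m$. Regard $v_k:=a_k^{\otimes d}$ as vectors in their span, whose dimension is $R\le m^d$. Define
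$$\Gamma(u):=\log\det\sum_ke^{u_k}v_kv_k^\top,\qquad V(y):=\frac1{2d}\Gamma\bigl(-2d\log\ell(y)\bigr).$$
Each $v_k$ belongs to a basis drawn from the family, so the Cauchy–Binet formula shows that $V$ diverges at $\partial\Omega$.

*Derivatives.* Let $P$ be the orthogonal projector onto the column space of the matrix with rows $e^{u_k/2}v_k^\top$. Let $\sigma_k:=P_{kk}$, so that $\sum_k\sigma_k=R$. For $\Xi=\operatorname{Diag}(\xi)$, the first three derivatives of $\Gamma$ in direction $\xi$ are
$$\operatorname{tr}[P\Xi],\qquad\operatorname{tr}[P\Xi^2]-\operatorname{tr}[(P\Xi)^2],\qquad\operatorname{tr}[P\Xi^3]-3\operatorname{tr}[P\Xi P\Xi^2]+2\operatorname{tr}[(P\Xi)^3].$$
Write $q:=\sum_k\sigma_k\xi_k^2=\|\Xi P\|_F^2$. The second derivative lies in $[0,q]$. Each trace in the third derivative has absolute value at most $\|\xi\|_\infty q$. The Cauchy–Schwarz inequality also gives $|\nabla^2\Gamma[\xi,\xi\circ\xi]|\le\|\xi\|_\infty q$.

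Now take $\xi_k:=a_k^\top h/\ell_k(y)$. Along $y+th$, the first three derivatives of $u_k$ at zero are $-2d\xi_k$, $2d\xi_k^2$ and $-4d\xi_k^3$. By the chain rule,
$$|V'|^2\le Rq,\qquad q\le V''\le(2d+1)q,\qquad|V'''|\le(24d^2+6d+2)\|\xi\|_\infty q\le32d^2\|\xi\|_\infty q.\tag{11.1}$$

*Rounding.* The vector with entries $\xi_k^d=\ell_k(y)^{-d}\langle v_k,h^{\otimes d}\rangle$ lies in the range of $P$. Hence $\xi_k^{2d}\le\sigma_k\sum_l\xi_l^{2d}$. For $h\ne0$, Hölder's inequality gives
$$q\ge\frac{\sum_k\xi_k^{2d+2}}{\sum_k\xi_k^{2d}}\ge n^{-1/(d+1)}\|\xi\|_\infty^2 .$$
Together with (11.1), this shows that $\alpha V$ is an $\alpha R$-self-concordant barrier for $\alpha:=256d^4n^{1/(d+1)}$.

*Stability.* Suppose that each $\ell_k$ changes by a factor in $[1/2,3/2]$. The formula
$$\sigma_k=\ell_k^{-2d}\,v_k^\top\Bigl(\sum_l\ell_l^{-2d}v_lv_l^\top\Bigr)^{-1}v_k$$
shows that $\sigma_k$ grows by a factor of at most $9^d$. In each fixed direction, $\xi_k^2$ grows by a factor of at most $4$. By (11.1), the Hessian grows by a factor of at most $4(2d+1)9^d$. ∎

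## 12 Putting the bounds together

We finally compare Corollary 2.2 with Theorem 7.2.

**Theorem 12.1 (Tradeoff at constant radius).** *Let $2\le m\le n$ and $\kappa\ge4$, and let $j\ge1$ be the least positive integer with $n\le m^{j+1}$. Let $W:=\max_{i\ge0}\kappa^{-i}\min\{m^{i+1},n\}$, where $i$ ranges over the integers. For an absolute constant $c$,*
$$\frac W{2(16j)^j}\le\nu^*(m,n,\kappa)\le\bigl(c\log(2mn)\bigr)^j\,mW .$$

*Proof.* The maximum defining $W$ is attained at some $i\le j$.

*Lower bound.* If $i=0$, use the bound $m/2$ in Corollary 2.2. Otherwise, apply that corollary with exponent $i$, order $\min\{m^{i+1},n\}$, and $\delta=1/2$.

*Upper bound.* Let $c_0\lambda\log(2mn)$ bound the stability factor in Theorem 7.2, where $c_0\ge1$, and set $\lambda:=\kappa/(c_0\log(2mn))$. Suppose first that $\lambda\ge1$. Since $m^{i+1}\le n$ for $i<j$, each of the $j+1$ summands in that theorem is at most $(c_0\log(2mn))^jW$. Its bounds are monotone in the two dimensions, so they also cover smaller pencils. If $\lambda<1$, we use the logarithmic barrier, which is $(1/2,4)$-stable and has parameter at most $n\le\kappa^jW\le(c_0\log(2mn))^jW$. ∎

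## AI Methodology

An AI model (Claude) chose the question, developed the proofs, and wrote this paper. The proofs have not been refereed or formally verified.
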